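\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,float}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cb}{C^{\mathrm{bool}}}
\newcommand{\nm}[2]{\|#1\|_{[#2]}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}[section]

\title{\Large Products of generators in sum-of-squares certificates on the hypercube:\\
{\large The De Klerk--Laurent constant from the quadratic module to the preordering}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For even $n$, the De Klerk--Laurent constant is the least $C$ for which $x_1\cdots x_n+C$ has a degree-$n$ certificate in the quadratic module generated by the polynomials $g_i=x_i-x_i^2$. Polak asked whether it equals the corresponding constant of the preordering, where all products of generators may be used. We determine how much such products can gain. First, for even $n$ the degree-$n$ preordering constant, which is also the constant of the Boolean relaxation, has exact order $n^{-1}(16/27)^{n/2}$. Second, suppose that only some products are allowed, and that a shortest forbidden product has $m\ge2$ factors. Then in every degree $2d\ge n$ the constant lies between $(cm/d)^{2m}$ and $(Km/d)^{2m}$, for absolute constants $c,K>0$. In degree $n$, products of at most $k$ generators therefore give order $n^{-2k-2}$ for each fixed $k\ge1$, and exponential decay requires all products up to a length linear in $n$.
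\end{abstract}

\section{Introduction}

Let $g_i=x_i-x_i^2$, for $i\in[n]$, be the standard generators of the hypercube $[0,1]^n$, and write $g_S=\prod_{i\in S}g_i$. Call a family $\F$ of subsets of $[n]$ \emph{admissible} if it contains the empty set and all singletons. For such a family and $2d\ge n$, let $C^{\F}_{n,2d}$ be the infimum of all $C$ for which there is an identity
\begin{align}\label{eq:cert}
x_1\cdots x_n+C=\sum_{S\in\F}\sigma_Sg_S,\qquad \sigma_S\text{ a sum of squares},\quad \deg(\sigma_Sg_S)\le2d.
\end{align}

The smallest admissible family gives the truncated quadratic module $M_{n,2d}(\mathbf g)$. For $2d=n$ its constant is the number $C_n$ of De Klerk and Laurent~\cite{KlerkLaurent}, who proved $C_n\le1$ and conjectured $C_n=1/(n(n+2))$. Polak~\cite{Polak} refuted this equality by showing $C_8\le11/1000$.

The largest family gives the truncated preordering. By~\cite[Lemma 6.1]{Polak}, its constant equals $\Cb_{n,2d}$, the least $C$ such that $x_1\cdots x_n+C$ agrees on $\{0,1\}^n$ with a sum of squares of polynomials of degree at most $d$. So $\Cb_{n,2d}$ is the limit of what any certificate~\eqref{eq:cert} can achieve. Polak found numerically that $\Cb_{n,n}=C_n$ for even $n\le12$, and asked whether this persists~\cite[Problem 1]{Polak}.

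Our first result gives the order of the Boolean constant. For $0\le j\le n$, put
$$
R_{n,j}:=\frac{(n+j)!\,(n-j)!}{n!^2}.
$$

\begin{theorem}\label{thm:bool}
There is an absolute constant $K$ such that, for all even $n$ and all $n/2\le d<n$,
$$
\frac1{nR_{n,d+1}}\le \Cb_{n,2d}\le\frac K{nR_{n,d-1}}.
$$
In particular, for even $n$,
$$
\Cb_{n,n}=\Theta\left(\frac1n\Bigl(\frac{16}{27}\Bigr)^{n/2}\right).
$$
\end{theorem}

For $d\le(1-\varepsilon)n$ the two bounds differ by a factor at most $4K/\varepsilon^2$. Our second result treats every other admissible family. It shows that the constant is governed by a shortest missing product.

\begin{theorem}\label{thm:family}
There is an absolute constant $K$ with the following property. Let $2d\ge n$, let $\F\neq2^{[n]}$ be admissible, and let $m\ge2$ be the smallest size of a subset of $[n]$ that is not in $\F$. Then
$$
\frac1{16m}\Bigl(\frac m{8ed}\Bigr)^{2m}\le C^{\F}_{n,2d}\le\Bigl(\frac{Km}d\Bigr)^{2m}.
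$$
\end{theorem}

These bounds differ by a factor $e^{O(m)}$, which depends on neither $n$ nor $d$. For instance, in degree $n$ the products of at most two generators give a constant of order $n^{-6}$. The whole preordering with only $g_1g_2g_3$ removed gives the same order.

\begin{corollary}\label{cor:main}
Let $n$ run through the even integers.
\begin{enumerate}[(i)]
\item If $k\ge1$ is fixed and $\F$ consists of all sets of size at most $k$, then $C^{\F}_{n,n}=\Theta_k(n^{-2k-2})$.
\item A sequence of admissible families $\F_n$ satisfies $C^{\F_n}_{n,n}\le e^{-\Omega(n)}$ if and only if, for some $c>0$ and all large $n$, the family $\F_n$ contains every set of size at most $cn$.
\item If $n$ is large and an admissible family $\F$ misses a set of size at most $n/50$, then $C^{\F}_{n,n}\ge e^{n/200}\,\Cb_{n,n}$.
\end{enumerate}
\end{corollary}

So the answer to Polak's question is negative, and it remains negative when the quadratic module is enlarged by any $e^{o(n)}$ products of generators.

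\paragraph{Motivation.}
Every set in $\F$ adds a semidefinite block to the program that searches for~\eqref{eq:cert}. It is therefore natural to ask which blocks are worth adding. The product $x_1\cdots x_n$ is a basic test case, because its certificates specialize to certificates for all Bernstein basis polynomials. This is how the constant enters the error analysis in~\cite{KlerkLaurent}.

The closest earlier results concern the quadratic module in fixed dimension. Baldi and Slot~\cite{BaldiSlot} showed that $g_1g_2+\varepsilon\in M_{2,2d}(\mathbf g)$ forces $\varepsilon=\Omega(d^{-8})$. Blomenhofer et al.~\cite[Theorems 2.10 and 2.12]{Optimal} announced, with proofs formalized in Lean, the improvement to $\Omega(d^{-4})$ and an upper bound $O(d^{-4})$ for all nonnegative polynomials in a fixed number of variables and of fixed degree. Since $g_1g_2$ is a specialization of $x_1x_2x_3x_4$, their lower bound already gives $C_n=\Omega(n^{-4})$. Thus the lower bound in Corollary~\ref{cor:main}(i) is not new for $k=1$. They also show that the preordering has the same worst-case order $d^{-4}$ in dimension at least four. For $x_1\cdots x_n$, in contrast, each additional permitted factor gains $d^{-2}$, even when the number of variables is as large as the degree.

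On $\{0,1\}^n$ the product is the AND function. Polynomials of linear degree approximate it with exponentially small error~\cite{BCWZ}; see also~\cite{KLS}. The Boolean constant asks for more than approximation: the sum of squares must be \emph{exactly} constant on $2^n-1$ points. By~\cite[Theorem 12]{KLW}, $\Cb_{n,2d}$ is also the least $C$ for which $\mathrm{AND}+C$ can be computed in expectation with $d$ quantum queries. Related questions for symmetric quadratic functions are studied in~\cite{LPWY}.

\paragraph{Contribution.}
The lower bound in Theorem~\ref{thm:bool} combines two classical tools, symmetrization~\cite{MinskyPapert} and the discrete Chebyshev polynomials. Foster and Krasikov~\cite{FosterKrasikov} used these polynomials in a related extremal problem. The main point is that this simple bound is attained up to a constant factor. For this we give a criterion for a symmetric function to be a sum of squares of polynomials of degree $n/2$, in terms of its Fourier transform on windows of length $\sqrt n$.

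For the lower bound in Theorem~\ref{thm:family} we make an obstruction at one vertex quantitative. This general strategy goes back to Stengle~\cite{Stengle} and was used on the hypercube in~\cite{BaldiSlot}. Here the obstruction is a single vanishing Taylor coefficient, and estimates on a complex polydisc give the dependence on $m$. The difficulty in the upper bound is that $x_1\cdots x_n$ may use up the whole degree. We first free part of the degree by approximating AND on sixteen blocks of variables, and then spend it on removing the long products.

\paragraph{Structure.}
Section~\ref{sec:boollower} recalls the discrete Chebyshev polynomials and proves the lower bound in Theorem~\ref{thm:bool}. Section~\ref{sec:boolupper} proves the upper bound. The two halves of Theorem~\ref{thm:family} are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Section~\ref{sec:remarks} derives Corollary~\ref{cor:main} and compares our bounds with the known numerical values. No proof relies on computer calculations, and implied constants are absolute unless indicated otherwise.

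\section{Symmetrization on the Boolean cube}\label{sec:boollower}

\begin{lemma}\label{lem:cheb}
For $0\le j<n$ there are real polynomials $p_{n,j}$ of degree $j$, orthonormal for the uniform probability measure on $\{1,\ldots,n\}$, such that $p=p_{n,j}$ satisfies
\begin{align}
&t(n-t)\bigl(p(t+1)-p(t)\bigr)-(t-1)(n-t+1)\bigl(p(t)-p(t-1)\bigr)+j(j+1)p(t)=0,\label{eq:diff}\\
&p(0)^2=(2j+1)\prod_{i=1}^j\frac{n+i}{n-i}=n(R_{n,j+1}-R_{n,j})=\frac{n(2j+1)}{n+j+1}R_{n,j+1}.\label{eq:atzero}
\end{align}
\end{lemma}

\begin{proof}
Let $\Delta$ be the forward difference. The polynomials $\tau_j(z)=j!\,\Delta^j\bigl[\binom zj\binom{z-n}j\bigr]$ are orthogonal on $\{0,\ldots,n-1\}$, with
$$
\sum_{z=0}^{n-1}\tau_j(z)^2=\frac{(n+j)!}{(2j+1)(n-j-1)!},
$$
see~\cite[Section 2.8]{Szego}. Let $p_{n,j}(t)$ be the normalized multiple of $\tau_j(t-1)$. Then~\eqref{eq:diff} is the difference equation of the Hahn polynomials with parameters $\alpha=\beta=0$, see~\cite[Section 9.5]{Koekoek}. At $z=-1$ only the first term of the $j$-th difference is nonzero, so $|\tau_j(-1)|=(n+j)!/n!$. This gives~\eqref{eq:atzero}.
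\end{proof}

\begin{proposition}\label{prop:boollower}
For $1\le d<n$ we have $\Cb_{n,2d}\ge1/(nR_{n,d+1}-n-1)$.
\end{proposition}

\begin{proof}
Suppose $x_1\cdots x_n+C=\sum_lq_l^2$ on $\{0,1\}^n$, with $\deg q_l\le d$. Let $\bar q_l(t)$ be the average of $q_l$ over the points with exactly $t$ zeros. A squarefree monomial of degree $r$ has average $\binom{n-t}r/\binom nr$, so $\bar q_l$ is a polynomial of degree at most $d$. We have $\sum_l\bar q_l(0)^2=1+C$, and by convexity $\sum_l\bar q_l(t)^2\le C$ for $t=1,\ldots,n$. Expand $\bar q_l$ in the basis $p_{n,j}$. Cauchy--Schwarz and~\eqref{eq:atzero} give
\[
1+C\le\Bigl(\sum_{j=0}^dp_{n,j}(0)^2\Bigr)\sum_l\frac1n\sum_{t=1}^n\bar q_l(t)^2\le n(R_{n,d+1}-1)\,C.\qedhere
\]
\end{proof}

\section{Boolean certificates via Fourier localization}\label{sec:boolupper}

In this section $n$ is even. For $x\in\{0,1\}^n$, let $a$ and $b$ be the numbers of zeros in the first and second half of $x$, and let $t=a+b$. For real functions on $\{0,1\}^n$, write $f\preceq f'$ if $f'-f$ is a sum of squares of polynomials of degree at most $n/2$. Note that every function of $a$ alone, or of $b$ alone, is a polynomial of degree at most $n/2$.

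For a finitely supported $h:\Z\to\R$, put
$$
\widehat h(\theta)=\sum_th(t)e^{-\ii t\theta},\qquad \|h\|_W=\frac1{2\pi}\int_0^{2\pi}|\widehat h(\theta)|\,d\theta,\qquad \|h\|_2^2=\sum_th(t)^2.
$$
The Wiener norm $\|\cdot\|_W$ is submultiplicative for pointwise products. If $\mathcal D$ is a difference operator with constant coefficients, so that $\widehat{\mathcal Dh}=\omega\widehat h$ for a function $\omega$, then Cauchy--Schwarz and Parseval give
\begin{align}\label{eq:wiener}
\|h\|_W^2\le\bigl(\|h\|_2^2+n\|\mathcal Dh\|_2^2\bigr)\cdot\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{1+n|\omega(\theta)|^2}.
\end{align}

\subsection{A local criterion}

Let $L=\lceil\sqrt n\,\rceil$. For $s\in L\Z$ define
$$
\chi_s(t)=\max\{0,\,1-|t-s|/L\},\qquad \eta_s=\chi_{s-L}+\chi_s+\chi_{s+L}.
$$
Then $\sum_s\chi_s=1$. The function $\eta_s$ equals $1$ on the support of $\chi_s$, vanishes for $|t-s|\ge2L$, and has increments at most $1/L$ in absolute value.

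\begin{proposition}\label{prop:local}
There is an absolute constant $K_0$ such that every $u:\Z\to\R$ supported on $\{0,\ldots,n\}$ satisfies
$$
u(t)^2\preceq K_0\max_{s\in L\Z}\|\eta_su\|_W^2 .
$$
\end{proposition}

\begin{proof}
Let $G_s(z)=e^{-2(z-s)^2/n}$. For real $\theta$, consider
$$
f_1=e^{\ii a\theta}G_s(2a)^{1/2},\qquad f_2=e^{\ii b\theta}G_s(2b)^{1/2}.
$$
Since $(2a-s)^2+(2b-s)^2=2(t-s)^2+2(a-b)^2$, their product is $e^{\ii t\theta}G_s(t)e^{-2(a-b)^2/n}$. For $|z|=1$ we have $|f_1|^2+|f_2|^2-2\operatorname{Re}(zf_1f_2)=|zf_1-\overline{f_2}|^2\succeq0$. Given a finitely supported real $h$, let $z$ be the phase of $\widehat h(\theta)$ and integrate against $|\widehat h(\theta)|\,d\theta/(4\pi)$. An integral of positive semidefinite Gram matrices is positive semidefinite, so
\begin{align}\label{eq:window}
h(t)G_s(t)e^{-2(a-b)^2/n}\preceq\tfrac12\|h\|_W\bigl(G_s(2a)+G_s(2b)\bigr).
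\end{align}

Now take finitely many such functions $h_s$, indexed by $s\in L\Z$, with $\|h_s\|_W\le\Lambda$. We have $\sum_{s\in L\Z}G_s\le1+L^{-1}\sqrt{\pi n/2}<3$ on $\R$. Hence $3\Lambda-\sum_s\|h_s\|_WG_s(2a)$ is a nonnegative function of $a$, and thus the square of a function of $a$. The same holds for $b$. Sum~\eqref{eq:window} over $s$ and average over all permutations of the variables. The result is
\begin{align}\label{eq:summed}
\sum_sh_s(t)G_s(t)\psi(t)\preceq3\Lambda,
\end{align}
where $\psi(t)$ is the average of $e^{-2(a-b)^2/n}$ over the points with $t$ zeros.

Over these points $(a-b)^2$ has mean $t(n-t)/(n-1)\le n/2$, so $\psi(t)\ge e^{-1}$ by Jensen's inequality. Turning a random one into a zero maps the uniform distribution on the points with $t$ zeros to that on the points with $t+1$ zeros, and it changes $a-b$ by $\pm1$. Since $z\mapsto e^{-2z^2/n}$ has Lipschitz constant at most $2/\sqrt n$, we get $|\psi(t+1)-\psi(t)|\le2/\sqrt n$. Extend $\psi$ to $\Z$ by its values at $0$ and $n$.

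It follows that $\kappa_s:=\chi_s/(G_s\psi)$ is supported on $O(\sqrt n)$ integers, has values $O(1)$, and has increments $O(n^{-1/2})$. For $\mathcal D=\Delta$, the last factor in~\eqref{eq:wiener} equals $(1+4n)^{-1/2}$. Hence $\|\kappa_s\|_W=O(1)$. Finally, apply~\eqref{eq:summed} to $h_s=(\eta_su)^2\kappa_s$. Its left-hand side is then $\sum_s\chi_s\eta_s^2u^2=u^2$, and $\|h_s\|_W=O(\|\eta_su\|_W^2)$.
\end{proof}

\subsection{Estimates for discrete Chebyshev polynomials}

Let $n$ be large, let $n/2\le d<n$, and put $j=d-2$. Define
$$
\beta(t)=\frac{t(n-t)}{n^2},\qquad \mu=\frac{j(j+1)}{n^2}\in\Bigl[\frac15,1\Bigr],\qquad \xi(t)=4\beta(t)-\mu .
$$
On $[-n,2n]$, the functions $\beta$ and $\xi$ are $O(1)$ and have Lipschitz constant $O(1/n)$. Let $v(t)=p_{n,j}(t)$ for $1\le t\le n$, and $v(t)=0$ for all other integers. Then $\sum_tv(t)^2=n$. Since $\beta(0)=\beta(n)=0$, equation~\eqref{eq:diff} gives, for every $t\in\Z$,
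\begin{align}\label{eq:v}
\beta(t)\bigl(v(t+1)-v(t)\bigr)-\beta(t-1)\bigl(v(t)-v(t-1)\bigr)+\mu v(t)=0.
\end{align}
The first estimate below is a discrete form of Sonin's argument, cf.~\cite[Section 7.31]{Szego}.

\begin{lemma}\label{lem:energy}
We have $\xi(t)v(t)^2\le4$ for all $t$, and $\sum_{t:\,\xi(t)<0}\xi(t)^2v(t)^2=O(1)$.
\end{lemma}

\begin{proof}
Put $w(t)=\beta(t)(v(t+1)-v(t))$ and $E(t)=w(t)^2+\mu\beta(t)v(t)v(t+1)$. By~\eqref{eq:v}, $w(t-1)=w(t)+\mu v(t)$. Therefore
\begin{align*}
E(t)&=w(t)^2+\mu v(t)w(t)+\mu\beta(t)v(t)^2=w(t)w(t-1)+\mu\beta(t)v(t)^2,\\
E(t-1)&=w(t-1)^2-\mu v(t)w(t-1)+\mu\beta(t-1)v(t)^2=w(t)w(t-1)+\mu\beta(t-1)v(t)^2.
\end{align*}
For $1\le t\le n$ we have $|\beta(t)-\beta(t-1)|\le1/n$, so $E(t)-E(t-1)\le\mu v(t)^2/n$. As $E(0)=0$, this gives $E(t)\le\mu$. Completing the square,
$$
E(t)=\bigl(w(t)+\tfrac12\mu v(t)\bigr)^2+\tfrac14\mu\,\xi(t)v(t)^2,
$$
which proves the first claim.

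For the second, let $\phi=\max\{-\xi,0\}$. Multiply~\eqref{eq:v} by $\phi(t)v(t)$ and sum over $t$:
$$
\sum_{t=1}^n\phi(t)\bigl(\mu-\beta(t)-\beta(t-1)\bigr)v(t)^2=-\sum_{t=1}^{n-1}\beta(t)\bigl(\phi(t)+\phi(t+1)\bigr)v(t)v(t+1).
$$
Use $2|v(t)v(t+1)|\le v(t)^2+v(t+1)^2$ on the right. Both $\beta$ and $\phi$ have increments $O(1/n)$, so
$$
\sum_t\phi\,(\mu-2\beta)\,v^2\le\sum_t2\beta\phi\, v^2+O(1/n)\sum_tv^2.
$$
This says that $\sum_t\phi^2v^2=O(1)$.
\end{proof}

\begin{lemma}\label{lem:wienerbound}
Uniformly in $s\in L\Z$, we have $\|\eta_s\xi v\|_W=O(1)$.
\end{lemma}

\begin{proof}
Put $h=\eta_s\xi v$. We may assume $-2L\le s\le n+2L$, as otherwise $h=0$. Let $\zeta=|\xi(s)|+n^{-1/2}$, so that $n^{-1/2}\le\zeta=O(1)$. By Lemma~\ref{lem:energy} and $\sum_tv(t)^2=n$,
\begin{align}\label{eq:mass}
\sum_{|t-s|\le3L}\Bigl(\xi(t)^2+\frac1n\Bigr)v(t)^2\le4\sum_{|t-s|\le3L}|\xi(t)|+O(1)=O(\sqrt n\,\zeta).
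\end{align}
Freeze the coefficients of~\eqref{eq:v} at $s$, and define
$$
\mathcal Dh(t)=\beta(s)\bigl(h(t+1)-2h(t)+h(t-1)\bigr)+\mu h(t).
$$
This vanishes unless $|t-s|\le2L$. For such $t$, subtract $\eta_s(t)\xi(t)$ times~\eqref{eq:v}. The values $\beta(t)$ and $\beta(t-1)$ differ from $\beta(s)$ by $O(n^{-1/2})$. The increments of $\eta_s$ are $O(n^{-1/2})$, and those of $\xi$ are $O(1/n)$. Hence
$$
|\mathcal Dh(t)|\le O(1)\sum_{|t'-t|\le1}\bigl(n^{-1/2}|\xi(t')|+n^{-1}\bigr)|v(t')|.
$$
With~\eqref{eq:mass} we obtain $\|h\|_2^2+n\|\mathcal Dh\|_2^2=O(\sqrt n\,\zeta)$.

The symbol of $\mathcal D$ is $\omega(\theta)=\mu-2\beta(s)+2\beta(s)\cos\theta$. With $\varepsilon=n^{-1/2}$ we have $(1+n\omega^2)^{-1}=\varepsilon\operatorname{Im}\bigl((\omega-\ii\varepsilon)^{-1}\bigr)$. For nonreal $A$ and real $B$, the mean of $(A+B\cos\theta)^{-1}$ has absolute value $|A^2-B^2|^{-1/2}$. Therefore
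$$
\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{1+n\omega(\theta)^2}\le\frac{\varepsilon}{|\mu-\ii\varepsilon|^{1/2}\,|\xi(s)+\ii\varepsilon|^{1/2}}=O(n^{-1/2}\zeta^{-1/2}).
$$
Now~\eqref{eq:wiener} gives $\|h\|_W^2=O(\zeta^{1/2})=O(1)$.
\end{proof}

\subsection{The Boolean certificate}

\begin{proof}[Proof of Theorem~\ref{thm:bool}]
The lower bound follows from Proposition~\ref{prop:boollower}. For the upper bound we may assume that $n$ is large, since $\Cb_{n,2d}\le C_n\le1$. The polynomial $q=\xi\,p_{n,d-2}$ has degree $d$. Put $u=\xi v$. On $\{0,1\}^n$ we have $q(t)^2=q(0)^2x_1\cdots x_n+u(t)^2$. By Proposition~\ref{prop:local} and Lemma~\ref{lem:wienerbound}, there is an absolute constant $K_1$ with $u(t)^2\preceq K_1$. Hence
$$
q(0)^2x_1\cdots x_n+K_1=q(t)^2+\bigl(K_1-u(t)^2\bigr)
$$
is a sum of squares of polynomials of degree at most $d$. By~\eqref{eq:atzero},
$$
q(0)^2=\mu^2p_{n,d-2}(0)^2\ge\tfrac1{75}\,nR_{n,d-1},
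$$
which proves the upper bound. For the last statement, Stirling's formula gives $R_{n,n/2}\sim\frac{\sqrt3}2(27/16)^{n/2}$, and $R_{n,n/2\pm1}/R_{n,n/2}\to3^{\pm1}$.
\end{proof}

\section{The cost of a missing product}\label{sec:lower}

Suppose that $U\notin\F$ and $|U|=m$. In~\eqref{eq:cert}, set all variables outside $U$ equal to $1$. Only terms with $S\subsetneq U$ survive. So the lower bound in Theorem~\ref{thm:family} follows from the next statement.

\begin{proposition}\label{prop:missing}
If $x_1\cdots x_m+C=\sum_{S\subsetneq[m]}\sigma_Sg_S$, with sums of squares $\sigma_S$ and $\deg(\sigma_Sg_S)\le2d$, then
$$
C\ge\frac1{16m}\Bigl(\frac m{8ed}\Bigr)^{2m}.
$$
\end{proposition}

\begin{proof}
Evaluation at $0$ shows $C\ge0$. Write $\sigma_S=\sum_lq_{S,l}^2$ with $\deg q_{S,l}\le d-|S|$. Substitute $x_i=\sin^2(\theta_i/2)=(1-\cos\theta_i)/2$, so that $g_i=(\frac12\sin\theta_i)^2$. Consider the vector
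$$
V(\theta)=\Bigl(q_{S,l}(x)\prod_{i\in S}\tfrac12\sin\theta_i\Bigr)_{S,l}.
$$
Its entries are linear combinations of exponentials $e^{\ii\langle\kappa,\theta\rangle}$ with $\|\kappa\|_1\le d$. For real $\theta$, its Euclidean norm satisfies
\begin{align}\label{eq:Vnorm}
|V(\theta)|^2=C+\prod_{i=1}^m\sin^2(\theta_i/2).
\end{align}
Let $V=\sum_\alpha V_\alpha\theta^\alpha$ be the Taylor expansion at $0$, whose coefficients are real vectors. Since $S\ne[m]$, each entry of $V$ is even in at least one variable. Hence
\begin{align}\label{eq:vanish}
V_{(1,\ldots,1)}=0.
\end{align}

Put $\delta=m/(2d)$. Let $\theta=\theta'+\ii\theta''$, with $\theta',\theta''\in\R^m$ and $|\theta_i|\le\delta$ for all $i$. The function $f(z)=e^{\ii d\delta z}V(\theta'+z\theta'')$ is a finite sum of exponentials with nonnegative frequencies. It is therefore bounded and holomorphic in the upper half-plane. For real $z$ we have $|\theta_i'+z\theta_i''|\le\delta|z+\ii|$, so~\eqref{eq:Vnorm} gives
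$$
|f(z)|\le\bigl(\sqrt C+(\delta/2)^m\bigr)|z+\ii|^m.
$$
Apply the maximum principle to $f(z)/(z+\ii)^m$ and evaluate at $z=\ii$. This yields
$$
|V(\theta)|\le e^{d\delta}\bigl(2^m\sqrt C+\delta^m\bigr).
$$
If moreover some $\theta_i$ is zero, then $|f|=\sqrt C$ on the real line, and the maximum principle gives $|V(\theta)|\le e^{d\delta}\sqrt C$.

Let $Z$ be the set of multi-indices with at least one zero entry. Use Parseval's identity on the torus $|\theta_1|=\cdots=|\theta_m|=\delta$, and on the $m$ tori obtained from it by setting one variable to zero:
\begin{align}\label{eq:parseval}
\sum_\alpha|V_\alpha|^2\delta^{2|\alpha|}\le e^{m}\bigl(2^m\sqrt C+\delta^m\bigr)^2,\qquad
\sum_{\alpha\in Z}|V_\alpha|^2\delta^{2|\alpha|}\le e^{m}mC.
\end{align}
Comparing the coefficients of $\theta_1^2\cdots\theta_m^2$ in~\eqref{eq:Vnorm} gives
$$
4^{-m}=\sum_{\alpha+\alpha'=(2,\ldots,2)}\langle V_\alpha,V_{\alpha'}\rangle .
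$$
If neither $\alpha$ nor $\alpha'$ lies in $Z$, then both equal $(1,\ldots,1)$, and the term vanishes by~\eqref{eq:vanish}. So Cauchy--Schwarz and~\eqref{eq:parseval} give
$$
4^{-m}\delta^{2m}\le2e^m\sqrt{mC}\,\bigl(2^m\sqrt C+\delta^m\bigr).
$$
If $2^m\sqrt C>\delta^m$, then $C>(m/(4d))^{2m}$ and we are done. Otherwise $4^{-m}\delta^m\le4e^m\sqrt{mC}$, which is the stated bound.
\end{proof}

\section{Certificates with short products}\label{sec:upper}

We now prove the upper bound in Theorem~\ref{thm:family}. Abbreviate $M_{n,r}(\mathbf g)$ to $M_r$. For a univariate polynomial $\phi$ and $S\subseteq[n]$, write $\phi_S=\prod_{i\in S}\phi(x_i)$. We use this notation in particular for the polynomials $x$ and $y=1-x$.

\subsection{Bounds in the quadratic module}

For a complex polynomial $f$ of degree at most $r$, let $|f|^2=(\operatorname{Re}f)^2+(\operatorname{Im}f)^2$ and
$$
\nm fr:=\inf\{\lambda>0:\lambda^2-|f|^2\in M_{2r}\}.
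$$
This quantity is absolutely homogeneous in $f$ and nonincreasing in $r$. We collect some elementary rules for it.

\begin{lemma}\label{lem:norm}
The following statements hold.
\begin{enumerate}[(a)]
\item $\nm{f+h}r\le\nm fr+\nm hr$.
\item If $r+\deg h\le s$, then $\nm{fh}s\le\nm fr\nm hs$. In particular, $\nm{fh}{r+r'}\le\nm fr\nm h{r'}$.
\item If $f,h$ are real and $\nm fr\nm hr<\lambda$, then $\lambda\pm fh\in M_{2r}$.
\item If $\phi$ is univariate of degree at most $r$, then $\nm{\phi(x_i)}r\le\max_{[0,1]}|\phi|$.
\item Let $\phi,\psi$ be univariate of degree at most $r$, with $|\phi|+R|\psi|\le1$ on $[0,1]$ for some $R>0$. Then, for $W\subseteq[n]$ and $0\le t\le|W|$,
$$
\Bigl\|\sum_{S\subseteq W,\,|S|=t}\psi_S\,\phi_{W\setminus S}\Bigr\|_{[r|W|]}\le R^{-t}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a), (b) and, after rescaling, (c) follow from the identities
\begin{align*}
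(\lambda+\mu)^2-|f+h|^2&=(\lambda+\mu)\Bigl(\frac{\lambda^2-|f|^2}\lambda+\frac{\mu^2-|h|^2}\mu\Bigr)+\frac{|\mu f-\lambda h|^2}{\lambda\mu},\\
\lambda^2\mu^2-|fh|^2&=|h|^2(\lambda^2-|f|^2)+\lambda^2(\mu^2-|h|^2),\\
2\pm2fh&=(1-f^2)+(1-h^2)+(f\pm h)^2.
\end{align*}
By the theorem of Luk\'acs~\cite[Theorem 1.21.1]{Szego}, a univariate polynomial of degree at most $2r$ that is nonnegative on $[0,1]$ lies in $M_{2r}$. This gives (d). The sum in (e) is the average of $z^{-t}(\phi+z\psi)_W$ over the points $z=R\omega$ with $\omega^{|W|+1}=1$. So (e) follows from (a), (b) and (d).
\end{proof}

It is important that (b) involves the actual degree of $h$. In a product of several low-degree factors, the degree $r$ needed to bound one factor is paid only once.

\begin{lemma}[Degree reduction]\label{lem:compress}
Let $\phi$ be a real univariate polynomial of degree $r$ with $0\le\phi\le1$ on $[0,1]$. Let $|W|\le b$ and $1\le j<b$. Then there is a real polynomial $A$ of degree at most $r\min\{j,|W|\}$ such that
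$$
\nm{A-\phi_W}{r|W|}\le b\,e^{-j^2/(2b)}.
$$
\end{lemma}

\begin{proof}
Let $q=p_{b,j}/p_{b,j}(0)$. Since $\log\frac{b+i}{b-i}\ge2i/b$, equation~\eqref{eq:atzero} gives $p_{b,j}(0)^2\ge e^{j^2/b}$. Hence $\sum_{t=1}^b|q(t)|\le be^{-j^2/(2b)}$. Put
$$
A=\sum_{S\subseteq W}q(|S|)\,(1-\phi)_S\,\phi_{W\setminus S}.
$$
As a polynomial in the quantities $z_i=\phi(x_i)$, this is the multilinear polynomial that agrees with $q(\sum_{i\in W}(1-z_i))$ on $\{0,1\}^W$. So its degree in the $z_i$ is at most $\min\{j,|W|\}$. The term $S=\emptyset$ equals $\phi_W$. For the other terms, apply Lemma~\ref{lem:norm}(e) with $\psi=1-\phi$ and $R=1$.
\end{proof}

\subsection{Removing long products}

We split each variable as
\begin{align}\label{eq:split}
x=\alpha^2+y^2\rho,\qquad\text{where}\quad\alpha=\tfrac12x(3-x),\quad\rho=\tfrac34x^2+x(1-x).
\end{align}
On $[0,1]$ we have $0\le\alpha\le1$ and $0\le\rho\le\frac34$, and also $\alpha^2+y^2\le x+y=1$. The factor $y^2$ in~\eqref{eq:split} is what will make the final bound independent of the number of variables.

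\begin{lemma}\label{lem:short}
Let $m\ge2$ and $|S|\le d/25$. Then there are sums of squares $\sigma_U$ with $\deg(\sigma_Ug_U)\le d$ such that
$$
\rho_S+\Bigl(\frac{67m}d\Bigr)^{2m}=\sum_{|U|<m}\sigma_Ug_U.
$$
\end{lemma}

\begin{proof}
Let $s=|S|$, where we may assume $s\ge1$. Choose $D=2^\nu$ with $d/(4s)<D\le d/(2s)$. Then $D\ge8$. Define $T_0=x$ and $T_{l+1}=4T_l(1-T_l)$. The polynomial $T_l$ has degree $2^l$ and maps $[0,1]$ into itself. For $l\ge1$ we have $1-T_l=(1-2T_{l-1})^2$, so by induction $T_l$ is $x(1-x)$ times a square. Starting from $x(1-x)=\frac14T_1$ and iterating $T_l=T_l^2+\frac14T_{l+1}$, we get
$$
\rho=\sigma+\tau,\qquad\text{where}\quad\sigma=\tfrac34x^2+\sum_{l=1}^{\nu-1}4^{-l}T_l^2,\quad\tau=D^{-2}T_\nu .
$$
Both $\sigma$ and $\tau$ have degree at most $D$. On $[0,1]$ they satisfy $0\le\sigma\le\frac34$ and $0\le\tau\le D^{-2}$.

Expand $\rho_S=\sum_{U\subseteq S}\tau_U\prod_{i\in S\setminus U}\sigma(x_i)$. The terms with $|U|<m$ have the required form. Let $f$ be the sum of the other terms. By Lemma~\ref{lem:norm}(a), (b) and (d),
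$$
\nm f{sD}\le\sum_{l\ge m}\binom slD^{-2l}\Bigl(\frac34\Bigr)^{s-l}\le\Bigl(\frac8{D^2}\Bigr)^m\Bigl(\frac18+\frac34\Bigr)^s\le\Bigl(\frac{128s^2}{d^2}\Bigr)^me^{-s/8}.
$$
Since $s^{2m}e^{-s/8}\le(16m/e)^{2m}$ and $16\sqrt{128}/e<67$, this is less than $(67m/d)^{2m}$. Lemma~\ref{lem:norm}(c) with $h=1$ gives $f+(67m/d)^{2m}\in M_{2sD}$. As $2sD\le d$ and $m\ge2$, this also has the required form.
\end{proof}

\subsection{The certificate}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:family}]
It suffices to use only sets of size less than $m$. We may assume $n=2d$, since surplus variables can be set to $1$. We may also assume that $d$ exceeds an absolute constant, since $C_{2d}\le1$.

\smallskip\noindent\emph{Step 1: one block.}
Split $[n]$ into two halves $H_1,H_2$ of size $d$. Split each half into eight blocks of size at most $b=\lceil d/8\rceil$. Put
$$
j=\lfloor d/400\rfloor,\qquad\varepsilon_0=be^{-j^2/(2b)},\qquad u=\lfloor\delta d\rfloor,\qquad N=\sum_{i\le u}\binom bi\le(eb/u)^u.
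$$
We have $\varepsilon_0\le e^{-\Omega(d)}$. Fix the absolute constant $\delta\in(0,1/400]$ so small that also $N\varepsilon_0\le e^{-\Omega(d)}$.

Let $I$ be a block. Lemma~\ref{lem:compress} gives a polynomial $X_I$ of degree at most $j$, and polynomials $A_W$ for $W\subseteq I$ of degree at most $2j$, such that
\begin{align}\label{eq:XA}
\nm{X_I-x_I}{|I|}\le\varepsilon_0,\qquad\nm{A_W-\alpha_W}{2|W|}\le\varepsilon_0.
\end{align}
Since $\nm{\alpha_W}{2|W|}\le1$, it follows that $\nm{A_W^2-\alpha_W^2}{4|W|}\le3\varepsilon_0$. Define
$$
Y_I=\sum_{S\subseteq I,\,|S|\le u}\rho_S\,y_S^2A_{I\setminus S}^2,\qquad Z_I=\sum_{S\subseteq I,\,|S|\le u}y_S^2A_{I\setminus S}^2.
$$
Both have degree at most $4u+4j\le8j$. Let $Y_I'$ and $Z_I'$ be the same sums with $\alpha_{I\setminus S}$ in place of $A_{I\setminus S}$. Then $\nm{Y_I-Y_I'}{4b}$ and $\nm{Z_I-Z_I'}{4b}$ are at most $3N\varepsilon_0$.

By~\eqref{eq:split}, $x_I-Y_I'=\sum_{|S|>u}\rho_Sy_S^2\alpha_{I\setminus S}^2$. Lemma~\ref{lem:norm}(e), with $\phi=\alpha^2$, $\psi=y^2\rho$ and $R=\frac43$, gives $\nm{x_I-Y_I'}{4b}\le\sum_{t>u}(3/4)^t$.

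Next, $Z_I'$ and $Z_I'':=(\alpha^2+y^2)_I-Z_I'$ are both sums of squares of degree at most $4b$. Hence $(Z_I'+Z_I'')^2-(Z_I')^2$ is a sum of squares, and $\nm{Z_I'}{4b}\le\nm{(\alpha^2+y^2)_I}{4b}\le1$. Altogether,
\begin{align}\label{eq:block}
\nm{X_I-Y_I}{4b}\le e^{-\Omega(d)},\qquad\nm{X_I}{|I|}\le2,\qquad\nm{Y_I}{4b}\le2,\qquad\nm{Z_I}{4b}\le2.
\end{align}

\smallskip\noindent\emph{Step 2: multiplying the blocks.}
We have $15\cdot8j+4b\le d$. So repeated use of Lemma~\ref{lem:norm}(b) shows that
\begin{align}\label{eq:room}
\nm{f_1\cdots f_s}d\le\prod_{i=1}^s\nm{f_i}{4b}\qquad\text{whenever }s\le16\text{ and }\deg f_i\le8j\text{ for all }i.
\end{align}
For a half $H$, let $X_H$ and $Y_H$ be the products of the $X_I$ and of the $Y_I$ over its eight blocks. Replace the factors $x_I$ by $X_I$, one at a time. The sizes $|I|$ add up to $d$, so~\eqref{eq:XA}, \eqref{eq:block} and the second statement of Lemma~\ref{lem:norm}(b) give $\nm{x_H-X_H}d\le8\cdot2^7\varepsilon_0$. Then replace the factors $X_I$ by $Y_I$, one at a time. Now all factors have degree at most $8j$, so~\eqref{eq:block} and~\eqref{eq:room} give $\nm{X_H-Y_H}d\le e^{-\Omega(d)}$.

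Thus $\nm{x_H-Y_H}d\le e^{-cd}$ for an absolute constant $c>0$. In particular $\nm{Y_H}d\le2$. Let $Y=Y_{H_1}Y_{H_2}$, and let $Z$ be the product of all sixteen $Z_I$, so that $\nm Zd\le2^{16}$ by~\eqref{eq:room}. We have
$$
x_1\cdots x_n-Y=(x_{H_1}-Y_{H_1})\,x_{H_2}+Y_{H_1}(x_{H_2}-Y_{H_2}).
$$
Lemma~\ref{lem:norm}(c) therefore gives
\begin{align}\label{eq:two}
x_1\cdots x_n-Y+4e^{-cd}\in M_{2d},\qquad2^{17}-Z\in M_{2d}.
\end{align}

\smallskip\noindent\emph{Step 3: the identity.}
Let $\mathcal S$ be the family of sets that meet each block in at most $u$ elements. For $S\in\mathcal S$, put $h_S=y_S\prod_IA_{I\setminus S}$. Then
$$
Y=\sum_{S\in\mathcal S}\rho_Sh_S^2,\qquad Z=\sum_{S\in\mathcal S}h_S^2,
$$
where $|S|\le16u\le d/25$ and $\deg h_S\le48j\le d/2$. With $\varepsilon=(67m/d)^{2m}$ we have
$$
x_1\cdots x_n+4e^{-cd}+2^{17}\varepsilon=\bigl(x_1\cdots x_n-Y+4e^{-cd}\bigr)+\varepsilon\bigl(2^{17}-Z\bigr)+\sum_{S\in\mathcal S}(\rho_S+\varepsilon)h_S^2.
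$$
By~\eqref{eq:two} and Lemma~\ref{lem:short}, the right-hand side is a certificate of degree at most $2d$ that uses only products of fewer than $m$ generators. Finally, $z^{2m}e^{-z}\le(2m/e)^{2m}$ for $z\ge0$, so $e^{-cd}\le(2m/(ecd))^{2m}$. Hence $4e^{-cd}+2^{17}\varepsilon\le(Km/d)^{2m}$ for an absolute constant $K$.
\end{proof}

\begin{remark}
Substituting $x_i$, $1-x_i$ or $1$ for each variable maps every generator to a generator or to zero, and repeated generators can be absorbed into the squares. So the upper bound $(Km/d)^{2m}$ also holds for every product $\prod_ix_i^{a_i}(1-x_i)^{b_i}$ of degree at most $2d$, with products of fewer than $m$ generators.
\end{remark}

\section{Further remarks: the diagonal order \texorpdfstring{$2d=n$}{2d=n}}\label{sec:remarks}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Part (i) is Theorem~\ref{thm:family} with $m=k+1$. The function $m\mapsto(m/(4en))^{2m}$ is decreasing on $(0,n]$. So if $\F$ misses a set of size at most $cn$, where $0<c\le1$, then
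\begin{align}\label{eq:linear}
C^{\F}_{n,n}\ge\frac1{16n}\exp\bigl(-2cn\log(4e/c)\bigr).
\end{align}
As $c\log(4e/c)\to0$ for $c\to0$, this proves the necessity in (ii). For the sufficiency, decrease $c$ until $c\le1$ and $4Kc\le1$. Then apply the upper bound to the family of all sets of size less than $m=\lfloor cn\rfloor$, which gives $C^{\F_n}_{n,n}\le4^{-m}$. For (iii), take $c=1/50$ in~\eqref{eq:linear} and compare with Theorem~\ref{thm:bool}, using $\frac1{25}\log(200e)<0.252$ and $\frac12\log\frac{27}{16}>0.261$.
\end{proof}

We have not tried to optimize the constants in the upper bounds. Table~\ref{table:values} shows that the explicit Boolean lower bound is within a factor $2.2$ of the numerical values reported in~\cite{Polak}.

\begin{table}[H]\small
\centering
\begin{tabular}{|r||c|c|c|}
\hline
$n$ & numerical value from~\cite{Polak} & Proposition~\ref{prop:boollower} & ratio\\\hline
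2 & 0.125000 & 0.111111 & 1.13\\
4 & 0.041667 & 0.033333 & 1.25\\
6 & 0.020833 & 0.012987 & 1.60\\
8 & 0.010717 & 0.005719 & 1.87\\
10 & 0.005566 & 0.002700 & 2.06\\
12 & 0.002818 & 0.001333 & 2.11\\\hline
\end{tabular}
\caption{\small Numerical values of $\Cb_{n,n}$ and the lower bound $1/(nR_{n,n/2+1}-n-1)$.}\label{table:values}
\end{table}

Our results leave the following two questions open.

\begin{problem}
Does $n(27/16)^{n/2}\,\Cb_{n,n}$ converge as $n\to\infty$ through the even integers, and if so, to what limit?
\end{problem}

\begin{problem}
What is the infimum of all $\kappa$ such that the products of at most $\kappa n$ generators give a degree-$n$ constant $(16/27)^{n/2+o(n)}$?
\end{problem}

By Corollary~\ref{cor:main}(iii) this infimum is at least $1/50$. It is at most $1/2$, since longer products exceed the degree bound.

\end{document}
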